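# Testing the Arrow of Time in Multivariate Time Series of Unknown Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the direction of a time series can be decided with a guaranteed error probability if the model order is unknown. The model class consists of all causal, invertible $K$-dimensional VARMA processes whose innovations obey a fixed kurtosis bound. Our main theorem covers processes whose transfer function has nonconstant determinant and whose innovations have a density, a log-integrable characteristic function and, if $K\ge2$, light tails. Bounded innovations with a density are an example. Either a valid rule finds the direction with probability tending to one, or no valid rule has power above its level at any sample size. An exact condition on the convolution factors of the innovations decides which. The first case always holds for $K=1$. The second holds whenever the innovations have independent components, two of them with the same law. We also prove that the direction is untestable once a Gaussian component carries a share $\min(1/K,\,1-2/e)$ of the innovation covariance. The rate $1/K$ is asymptotically exact if the kurtosis bound may grow with $K$. If nearly deterministic processes are excluded, non-Gaussianity suffices for autoregressions with an invertible last coefficient, under a tail condition when $K\ge2$. The main tool is a rigidity theorem for zero-free analytic functions.

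## 1. Introduction

This work studies when the direction of a time series can be inferred with error control. Non-Gaussian innovations typically make a linear time series irreversible (Weiss, 1975; Cheng, 1999; Chan et al., 2006). Peters et al. (2009) turned this into a method for scalar series. Bauer et al. (2016) extended it to vector autoregressive moving average (VARMA) processes. Their algorithm selects the order from the data and may answer "I do not know", and they observe that it usually abstains rather than errs. Their consistency theorem, however, concerns one fixed process of order one. We ask whether any procedure can keep the probability of a wrong answer below $\alpha$, for all orders and sample sizes, and still find the direction eventually.

For independent observations of finitely many variables, guarantees of this kind have been studied by Genin and Mayo-Wilson (2020) and Wang et al. (2025); see Prakash et al. (2026) for a review. Our notion of untestability is that of Shah and Peters (2020). The closest earlier work is by Bickel and Bühlmann (1996, 1997). They studied the closures of the scalar moving averages and autoregressions and showed that linearity cannot be tested perfectly. Their examples use rare, huge shocks, which our kurtosis bound excludes. The closure of the moving averages is invariant under time reversal, so it carries no information about direction. We need to know which forward processes are limits of backward ones, and we are not aware of an earlier criterion for this.

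The main idea is as follows. A causal, invertible filter has a determinant without zeros in the unit disc, and time reversal destroys this property. Hurwitz's theorem would therefore separate the two directions, if the coefficients of the approximating filters could not escape to infinite lags. They can escape in two ways. Many small coefficients produce a Gaussian component, and a few large ones produce a convolution factorization of the noise. We show that the first mechanism can reverse the arrow of time. For summable coefficients, the second can evade Hurwitz's theorem only through filters that become singular (Theorem 5).

Section 2 treats processes that are bounded away from determinism. Section 3 contains the main results, which make no such assumption. Section 4 describes the decision rule and Section 5 gives examples. All proofs are in Section 6.

### 1.1 Notation and model class

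We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the circle with normalized measure, $B$ for the backward shift, $\|\cdot\|$ for the Frobenius norm and $\varphi_Z$ for the characteristic function of $Z$. Fix $\kappa\ge3$. A random vector $Z\in\mathbb R^K$ is *admissible* if it has mean zero, nonsingular covariance, and

$$E(u\cdot Z)^4\le\kappa\,\big(E(u\cdot Z)^2\big)^2\qquad\text{for all }u\in\mathbb R^K.$$

It is *standard* if, in addition, its covariance is $I$. It has *light tails* if $E\exp(|Z|^a)<\infty$ for some $a>1$. We use the same words for i.i.d. sequences.

A *forward process* is a process

$$X=\Psi(B)Z,\qquad \Psi=\Phi^{-1}\Theta, \tag{1}$$

with i.i.d. admissible noise $Z$. Here $\Phi$ and $\Theta$ are real matrix polynomials of any degree, equal to $I$ at zero and invertible on $\overline{\mathbb D}$. Invertibility of $\Theta$ is essential, since finite moving averages are causal in both directions and approximate every process (1).

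For $0\le\delta<1$, let $\mathcal F_\delta$ be the set of laws of forward processes with

$$\det\operatorname{cov}(Z_0)\ge\delta\,\det\operatorname{cov}(X_0). \tag{2}$$

Let $\mathcal B_\delta$ be the set of their time reversals. Condition (2) bounds the predictability of the process. It is void for $\delta=0$.

### 1.2 Valid rules

A rule maps a sample $X_1,\dots,X_T$ to "forward", "backward" or "I do not know". It is *valid at level $\alpha$* if, for every $T$, it says "forward" with probability at most $\alpha$ under every law in $\mathcal B_\delta$, and "backward" with probability at most $\alpha$ under every law in $\mathcal F_\delta$. We call $P\in\mathcal F_\delta$

- *certifiable* if, for every $\alpha>0$, some valid rule has $P(\text{forward})\to1$ as $T\to\infty$;
- *untestable* if every rule that is valid at a level $\alpha$ has $P(\text{forward})\le\alpha$ for all $T$;
- *separated* if it is not a limit of laws in $\mathcal B_\delta$ in the sense of finite-dimensional distributions.

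**Proposition 1 (Separation decides testability)** *(i) For each $\alpha>0$ there is one valid rule with $P(\text{forward})\to1$ for every separated $P\in\mathcal F_\delta$.*

*(ii) If $P\in\mathcal F_\delta$ is not separated and its noise has a density, then $P$ is untestable.*

Part (i) adapts an argument of Ryabko (2012). The substance of the problem is to decide which processes are separated.

## 2. Processes bounded away from determinism

Under a bound on predictability, the classical condition survives without any bound on the order.

**Theorem 2 (Non-Gaussian noise suffices)** *Let $\delta>0$, and let $P\in\mathcal F_\delta$ be a VAR$(p)$ process with $p\ge1$ and invertible last coefficient. Assume that $K=1$, or that $Z$ has light tails, or that some moment of $Z$ is infinite. Then $P$ is certifiable if $Z$ is not Gaussian, and untestable if it is.*

One non-Gaussian projection of $Z$ is enough. We will see that the result fails for $\delta=0$.

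## 3. Processes without a bound on predictability

In this section $\delta=0$.

### 3.1 An exact criterion

We call $Z$ *rough* if

$$\int_{\mathbb R}\frac{\log|\varphi_Z(su)|}{1+s^2}\,ds>-\infty\qquad\text{for all }u\in\mathbb R^K.$$

Every bounded $Z$ is rough, because $s\mapsto\varphi_Z(su)$ has exponential type and is bounded on $\mathbb R$. So are linear mixtures of independent Laplace or centered gamma variables. A nontrivial Gaussian component destroys roughness.

We call $Z$ *deficient* if it has the law of $\sum_i C_i\xi_i$, for i.i.d. standard vectors $\xi_i$ and $K\times K$ matrices $C_i$ with $\sum_i\|C_i\|<\infty$ and

$$\inf_{(N_i)}\ \max_{z\in\mathbb T}\Big|\det\sum_i C_iz^{N_i}\Big|=0. \tag{3}$$

The infimum is over sequences of distinct integers. In words, $Z$ can be assembled from delayed shocks by a nearly singular filter.

**Theorem 3 (Exact criterion)** *Let $P$ be the law of a forward process (1).*

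*(i) If $Z$ is deficient, then $P$ is not separated.*

*(ii) Suppose that $\det\Psi$ is not constant, that $Z$ is rough, and that $K=1$ or $Z$ has light tails. Then $P$ is separated if and only if $Z$ is not deficient.*

The criterion does not involve the dynamics. For a VAR(1) process, $\det\Psi$ is nonconstant exactly when the coefficient matrix is not nilpotent, which is the hypothesis of Bauer et al. (2016).

**Corollary 4** *(i) For $K=1$, every forward process with rough noise and nonconstant $\Psi$ is certifiable.*

*(ii) Suppose that $\det\Psi$ is not constant, and that $Z$ is bounded and not a sum of two independent nonconstant vectors. Then $P$ is certifiable.*

*(iii) Let $Z=M\eta$, where $\eta$ has independent components with densities, two of which have the same law. Then $P$ is untestable, whatever $\Psi$ is.*

Theorem 3 rests on the following result about analytic functions.

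**Theorem 5 (Sparse series without zeros)** *Let $\sum_i|c_i|<\infty$, let $N_{i,n}$ be arbitrary integers, and put $g_n(z)=\sum_ic_iz^{N_{i,n}}$ on $\mathbb T$. Let each $f_n$ be bounded, analytic and zero-free in $\mathbb D$, with $\int_{\mathbb T}|f_n-g_n|^s\to0$ for some $s\in(0,1]$. If $f_n(0)\to0$, then $\max_{\mathbb T}|g_n|\to0$.*

The case of a single term is essentially the bound of Horowitz (1978) in the Krzyż problem. In general the exponents can lie on infinitely many scales.

### 3.2 A threshold for the Gaussian component

**Theorem 6 (A Gaussian component hides the direction)** *In (1), let $Z=U+V$, with $U$ admissible and $V$ centered Gaussian and independent of $U$. Let $\gamma_1,\dots,\gamma_K$ be the eigenvalues of $\operatorname{cov}(Z)^{-1}\operatorname{cov}(V)$. If*

$$\sum_k\gamma_k\ge1\qquad\text{or}\qquad\min_k\gamma_k\ge1-\frac2e,$$

*then $P$ is not separated. It is therefore untestable if $Z$ has a density.*

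Now fix $\Psi$ and an admissible $U$. Let $P_\gamma$ have noise $\sqrt{1-\gamma}\,U+\sqrt\gamma\,V$, where $V$ is an independent Gaussian vector with the covariance of $U$.

**Theorem 7 (Phase transition)** *(i) There is $\gamma_c\in[0,\min(1/K,\,1-2/e)]$ such that $P_\gamma$ is certifiable for $\gamma<\gamma_c$ and untestable for $\gamma>\gamma_c$. If $P_0$ satisfies the assumptions of Theorem 3(ii), then $\gamma_c>0$ exactly when $U$ is not deficient.*

*(ii) For each $\rho<1$ there is $K_0$ with the following property. Let $K\ge K_0$ and $\kappa\ge K$. Let $U$ be uniform on the vertices of a centered regular simplex, and let $\Psi=\Phi^{-1}$ with $\det\Phi$ nonconstant. Then $\rho/K\le\gamma_c\le1/K$.*

The backward processes that we construct are pure autoregressions. The negative statements therefore also apply to rules that are valid only for VAR processes.

## 4. Algorithm

Let $d$ metrize weak convergence of stationary laws. Let $\widehat P_T$ be the law of the periodic extension of the sample, shifted by a uniform random lag. Let $\mathcal K_m^{\to}$ be the compact set of stationary laws $R$ such that $d(R,\mathcal B_\delta)\ge1/m$ and

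$$E_R\Big|\sum_ta_tX_t\Big|^2\le m\sum_t|a_t|^2\quad\text{for all finite complex sequences }(a_t). \tag{4}$$

Define $\mathcal K_m^{\leftarrow}$ in the same way with $\mathcal F_\delta$. The constants $\varepsilon_m$ and $T_m\ge m$ below are chosen in Section 6.2.

**Algorithm 1** Deciding the direction with error control

1. Call "forward" supported if $d(\widehat P_T,\mathcal K_m^\to)<\varepsilon_m$ for some $m$ with $T_m\le T$.
2. Call "backward" supported if $d(\widehat P_T,\mathcal K_m^\leftarrow)<\varepsilon_m$ for some such $m$.
3. If exactly one direction is supported, return it. Otherwise return "I do not know".

This is the rule of Proposition 1(i). Its constants come from a compactness argument and are not explicit.

## 5. Examples

We take $\kappa$ large enough for each example, and $\delta=0$ unless stated otherwise.

**Scalar autoregressions.** The process $X_t=\frac12X_{t-1}+Z_t$ is certifiable for uniform, Laplace or centered exponential noise. It is untestable if 27% of the noise variance is replaced by an independent Gaussian term, although its direction remains identifiable.

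**Two copies.** Two independent copies of the process with uniform noise form an untestable bivariate process. There is no contradiction, because a coordinate of a backward VAR process need not be a backward scalar process with i.i.d. noise.

**The simulations of Bauer et al. (2016).** Their noise has i.i.d. components $\operatorname{sgn}(N)|N|^r$ with $N$ Gaussian. For $K\ge2$ and $r>0$ these processes are untestable. Under a bound (2) with $\delta>0$ they are certifiable, provided that $0<r<2$, $r\ne1$ and the last coefficient is invertible.

## 6. Proofs

### 6.1 Limits of linear processes

A *filter* is a matrix function in $L^2(\mathbb T)$ with real Fourier coefficients. Forward processes are the processes $F(B)\xi$ with $\xi$ standard and $F$ a rational filter that is analytic and invertible on $\overline{\mathbb D}$. Multiplying a filter by $z^N$ does not change the law of the process. Filters that are close in $L^2$ give laws that are close.

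Since fourth cumulants add, every linear functional of a filtered standard noise has kurtosis at most $\kappa$. By the Paley–Zygmund inequality and uniform integrability, convergence in law of such processes implies convergence of covariances.

The next lemma is a version, for bounded kurtosis, of the decomposition of Bickel and Bühlmann (1997).

**Lemma 8** *Let the filters $W_n$ be bounded in $L^2$, and let the noises $\xi^n$ be standard. Along a subsequence, $\xi^n$ converges in law to a standard noise $\xi$, and $W_n(B)\xi^n$ converges in law to*

$$\sum_{k\ge0}H_k(B)\xi^{(k)}+G. \tag{5}$$

*Here the $\xi^{(k)}$ are independent copies of $\xi$, $G$ is an independent centered stationary Gaussian process, and $H_0$ is the weak limit of $W_n$. There are matrices $C_i$ and integers $j_{i,n}$, distinct for fixed $n$, with*

$$\Big\|W_n-\sum_iC_iz^{j_{i,n}}\Big\|_2^2\to E|G_0|^2. \tag{6}$$

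*The nonzero $C_i$ list the nonzero coefficients of all the $H_k$. Unless $C_i$ belongs to $H_0$, we have $|j_{i,n}|\to\infty$.*

**Proof** Let $j_{1,n},j_{2,n},\dots$ order the coefficients of $W_n$ by decreasing norm. Pass to a subsequence along which the noise laws and all covariances converge, and the $i$-th coefficient tends to some $C_i$. We can also arrange that each $j_{i,n}$ and each $j_{i,n}-j_{i',n}$ is eventually constant or tends to infinity in modulus. Indices at bounded distance from each other form classes. Each class defines a filter $H_k$, and the bounded indices define $H_0$.

Fix a time window and an integer $m$. The contribution of the $m$ largest coefficients converges to the corresponding part of (5). It involves boundedly many noise variables. The other coefficients put a weight on these same variables whose variance, as $n\to\infty$, is $O(\sum_{i>m}\|C_i\|^2)$. Delete that weight. What remains is independent of the first contribution and has coefficients $O(m^{-1/2})$. By Lyapunov's theorem it becomes Gaussian as $n\to\infty$ and then $m\to\infty$. Finally, $E|G_0|^2=\lim\|W_n\|_2^2-\sum_i\|C_i\|^2$, which gives (6). ∎

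### 6.2 Proof of Proposition 1

**Proof** (i) Let $Q$ be a limit of backward laws, let $\pi$ be a probability measure on stationary laws satisfying (4), and put $\bar R=\int R\,\pi(dR)$. We first show that

$$Q\ge a\bar R\ \text{ for some }a>0\quad\Longrightarrow\quad\pi\text{ is the point mass at }Q. \tag{7}$$

The law $Q$ has the form (5). Suppose that the spectral measure of $G$ has an atom at $\omega$. Under $Q$, the averages $T^{-1}\sum_{t=1}^Te^{-i\omega t}X_t$ then converge in probability to a Gaussian vector that is almost surely nonzero. Under $\bar R$ they tend to zero by (4). This contradicts $\bar R\ll Q$. So the spectral measure is continuous, $G$ is weakly mixing, and $Q$ is ergodic. Hence $\bar R=Q$, and (7) follows because ergodic laws are extreme points.

Next we claim that for all $m$ and $a>0$ there are $\varepsilon>0$ and $T'$ with

$$Q\big(d(\widehat P_T,\mathcal K_m^\to)<\varepsilon\big)\le a\qquad\text{for all }Q\in\mathcal B_\delta,\ T\ge T'. \tag{8}$$

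Otherwise there are $Q_n\in\mathcal B_\delta$ and $T_n\to\infty$ such that $A_n=\{d(\widehat P_{T_n},\mathcal K_m^\to)<1/n\}$ has probability above $a$. Along a subsequence, the conditional law of $\widehat P_{T_n}$ given $A_n$ converges to some $\pi$ on $\mathcal K_m^\to$. By stationarity, the mean of $\widehat P_{T_n}$ differs from $Q_n$ by $O(1/T_n)$ on every fixed window.

If the variances of the $Q_n$ are bounded, a limit point $Q$ therefore satisfies $Q\ge a\bar R$. By (7), $Q\in\mathcal K_m^\to$, although $d(Q,\mathcal B_\delta)=0$. If the variances tend to infinity along a subsequence, rescale the data so that $E|X_0|^2=1$. Then $\pi$ is replaced by the point mass at the zero process. By (7) the limit $Q$ is the zero process, although its variance is one. This proves (8).

Choose $\varepsilon_m<1/(2m)$ and $T_m\ge m$ such that (8) and its mirror image hold with $a=\alpha2^{-m}$. Then Algorithm 1 is valid. A separated $P\in\mathcal F_\delta$ belongs to some $\mathcal K_m^\to$, and $\widehat P_T\to P$ almost surely. So "forward" is eventually supported. Also $d(P,\mathcal K_m^\leftarrow)\ge1/m$ for all $m$. The probability that a given $m$ supports "backward" thus tends to zero, and it is at most $\alpha2^{-m}$. Dominated convergence completes the proof.

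(ii) Let backward processes $X^n$ converge in law to $X\sim P$. Let $G^n$ and $G$ be independent Gaussian processes with the covariances of $X^n$ and $X$. The process $\sqrt{1-\varepsilon}\,X^n+\sqrt\varepsilon\,G^n$ is again in $\mathcal B_\delta$, with the same filter, because $\kappa\ge3$. On a window of length $T$ its density converges pointwise to that of $\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,G$, and hence in total variation. Since $(X_1,\dots,X_T)$ has a density, the latter law tends to that of $(X_1,\dots,X_T)$ in total variation as $\varepsilon\to0$. The bound $\alpha$ passes to these limits. ∎

### 6.3 Proof of Theorem 2

The following setting is used in the proofs of Theorems 2, 3 and 7. Suppose that $P$ is not separated, and put $\check\Psi(z)=\Psi(1/z)$. After reversing time, there are forward processes $F_n(B)\xi^n$ in $\mathcal F_\delta$ that converge to $\check\Psi(B)Z$. Put

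$$W_n=\check\Psi^{-1}F_n .$$

Then $W_n(B)\xi^n$ converges to the i.i.d. sequence $Z$, which therefore has a representation (5). Moreover, $F_n$ converges to $F=\check\Psi H_0$ weakly in the Hardy space $H^2$, and so locally uniformly in $\mathbb D$. If $\det F(0)\ne0$, then $\det F$ is zero-free in $\mathbb D$ by Hurwitz's theorem, and $\det H_0\not\equiv0$.

We need a result of Darmois–Skitovich type. Call $v\in\mathbb R^K$ *pure* if $H_0v$ has exactly one nonzero Fourier coefficient, and let $\mathcal E$ be the span of the pure vectors.

**Lemma 9** *Let the i.i.d. sequence $Z$ have the representation (5), with $\det H_0\not\equiv0$.*

*(i) If $Z$ has light tails, then $w\cdot\xi$ is Gaussian for every $w\perp\mathcal E$.*

*(ii) If $\mathcal E=\{0\}$, then all moments of $Z$ are finite. If also $K=1$, then $\xi$ is Gaussian.*

**Proof** Write $H_0=\sum_tA_tz^t$. Then $(A_t\xi^{(0)}_0)_t$ is an independent summand of $(Z_t)_t$. Since $\det H_0\not\equiv0$, there is a finite set $S_0$ with $\bigcap_{t\in S_0}\ker A_t=\{0\}$.

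(i) Independent summands inherit light tails, so $\xi$ has light tails and $\varphi_\xi$ is entire of finite order. For every $t$, the vector $w$ is orthogonal to $\bigcap_{s\ne t}\ker A_s$, and so lies in $\sum_{s\ne t}\operatorname{ran}A_s^\top$. Hence there is a finite $S\supset S_0$ with $w\in\sum_{s\in S\setminus\{t\}}\operatorname{ran}A_s^\top$ for all $t\in S$. Only the finitely many $t\in S_0$ require an enlargement of $S_0$.

Suppose that $w\cdot\xi$ is not Gaussian. A zero-free entire characteristic function of finite order is Gaussian, by the theorems of Hadamard and Marcinkiewicz. So $\varphi_\xi(\sigma w)=0$ for some $\sigma\in\mathbb C$. Then $\prod_{t\in S}\varphi_Z(u_t)$ vanishes on the complex affine space $\{\sum_{t\in S}A_t^\top u_t=\sigma w\}$. One factor $\varphi_Z(u_t)$ must vanish identically there. But the space contains a point with $u_t=0$, a contradiction.

(ii) By compactness of the sphere, there are a finite set $S$ and $c>0$ with $\sum_{s\ne t\in S}|A_sv||A_tv|\ge c|v|^2$ for all $v$. If $E|Z_0|^q<\infty$, then $(1+|Z_s|)^q(1+|Z_t|)^q$ is integrable for $s\neq t$. By Fubini's theorem so is $|A_s\xi_0|^q|A_t\xi_0|^q$. Thus $E|\xi_0|^{2q}<\infty$, and the Marcinkiewicz–Zygmund inequality gives $E|Z_0|^{2q}<\infty$. So all moments of $Z$ and $\xi$ are finite.

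For $K=1$, choose $s\ne t$ with $A_sA_t\ne0$. For $m\ge2$, the joint cumulant of order $(2,2m-2)$ of $(Z_s,Z_t)$ is zero. It is also a positive multiple of the $2m$-th cumulant of $\xi$. So the symmetrization of $\xi$ is Gaussian, and by Cramér's theorem so is $\xi$. ∎

**Proof of Theorem 2** If $Z$ is Gaussian, the reversed process is a causal Gaussian VAR$(p)$ process with the same innovation determinant (Whittle, 1963). Hence $P\in\mathcal B_\delta$ and $P$ is untestable.

Conversely, suppose that $P$ is not separated. By (2) and the convergence of covariances, $\det F(0)\ne0$. Suppose that $H_0v=z^tc$ with $c\ne0$. Then $\Phi(1/z)^{-1}c=z^{-t}F(z)v$ has no pole in $0<|z|<1$. So $q=\Phi^{-1}c$ has no finite pole and is a nonzero polynomial. The identity $\Phi q=c$ is impossible, because $\Phi$ has an invertible leading coefficient. Thus $\mathcal E=\{0\}$.

By Lemma 9, all moments of $Z$ are finite. In the two remaining cases the lemma shows that $\xi$ is Gaussian, and by (5) so is $Z$. Proposition 1 completes the proof. ∎

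### 6.4 Proofs of Theorem 3 and Corollary 4

The next lemma is related to the fact that generic singular VARMA processes are autoregressions (Anderson and Deistler, 2008).

**Lemma 10** *Let $W$ be a bounded filter, and let $v:\mathbb T\to\mathbb C^K$ be measurable with $|v|=1$ and $v(\bar z)=\overline{v(z)}$. For standard $\xi$, the process $[W(I-vv^*)](B)\xi$ is a limit of forward VAR processes.*

**Proof** Replace $W$ and $v$ by Fejér means $\tilde W$ and $\tilde v$. For large $N$, the matrix $A=z^N\tilde W(\tilde v^*\tilde v\,I-\tilde v\tilde v^*)$ is a real polynomial with $\det A\equiv0$. It suffices to approximate $A$.

Its Smith form is $A=U_1\operatorname{diag}(d_1,\dots,d_{K-1},0)\,U_2$, where the real polynomial matrices $U_1,U_2$ have constant nonzero determinants. Let $\Pi$ be the matrix of a $K$-cycle. Then $A+\varepsilon U_1\Pi U_2$ has the constant determinant $\pm\varepsilon^K\det(U_1U_2)$. Its inverse is thus a polynomial without singular points, so it is the filter of a forward VAR process. Let $\varepsilon\to0$. ∎

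**Proof of Theorem 3** (i) Given $\varepsilon>0$, choose distinct $N_i$ for which the maximum in (3) is at most $\varepsilon^K$. Put $W=\sum_iC_iz^{LN_i}$. The process $W(B)\xi$ has the law of the sequence $Z$ on every window of length $L$. The smallest singular value of $W$ is at most $\varepsilon$ on $\mathbb T$, so there is $v$ as in Lemma 10 with $|Wv|\le\varepsilon$. The filter $\check\Psi W(I-vv^*)$ is within $O(\varepsilon)$ of $\check\Psi W$. As $L\to\infty$ and $\varepsilon\to0$, Lemma 10 shows that $\check\Psi(B)Z$ is a limit of forward processes. Now reverse time.

(ii) Suppose that $P$ is not separated, and use the setting of Section 6.3. For a real variable $Y$ of finite variance, define

$$J(Y)=-\int_0^\infty\log|\varphi_Y(s)|\,\frac{ds}{s^2}\in[0,\infty].$$

The functional $J$ is additive over independent sums. It is finite for rough variables and infinite for nondegenerate Gaussian ones. Since $-\log|\varphi_\xi(u)|\ge|u|^2/4$ near zero, we have $J(w\cdot\xi)\ge c|w|$ for some $c>0$. Apply $J$ to each coordinate of $Z_0\sim\sum_iC_i\xi_i+G_0$. This gives

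$$G=0,\qquad\sum_i\|C_i\|<\infty .$$

We claim that $\det F(0)=0$. Otherwise Lemma 9 applies. In the notation of its proof, every $w$ can be written as $\sum_{t\in S_0}A_t^\top u_t$. Then $w\cdot\xi$ is an independent summand of $\sum_tu_t\cdot Z_t$, so $J(w\cdot\xi)<\infty$. No nonzero projection of $\xi$ is therefore Gaussian, and Lemma 9 gives $\mathcal E=\mathbb R^K$. A basis of pure vectors shows that $\det H_0=cz^m$. Hence

$$\det F(z)=cz^m\det\Psi(1/z)$$

on $\mathbb T$, and thus in $\mathbb D$. The nonconstant rational function $\det\Psi$ has a zero or a pole at some finite $z_0$ with $|z_0|>1$. So $\det F$ has a zero or a pole at $1/z_0$, which is impossible. This proves the claim.

Put $\tilde W_n=\sum_iC_iz^{j_{i,n}}$, $f_n=\det F_n$ and $g_n=\det\check\Psi\cdot\det\tilde W_n$. Expanding the determinants shows that $g_n$ has the form required in Theorem 5. By (6), $\|F_n-\check\Psi\tilde W_n\|_2\to0$, and Hölder's inequality gives $\int|f_n-g_n|^{1/K}\to0$. Since $f_n(0)\to0$, Theorem 5 yields $\max_{\mathbb T}|\det\tilde W_n|\to0$. So $Z$ is deficient. ∎

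**Proof of Corollary 4** (i) For $K=1$ the maximum in (3) is at least $\max_i|C_i|>0$. (ii) Exactly one $C_i$ can be nonzero, and it is invertible. (iii) We may assume that $\eta$ is standard and that $\eta_1\sim\eta_2$. Take $\xi=\eta$, $C_1=M(I-e_2e_2^\top)$ and $C_2=Me_2e_1^\top$. Both matrices annihilate $e_2$, so $Z$ is deficient. In each case apply Theorem 3 and Proposition 1. ∎

### 6.5 Proof of Theorem 5

We first show that a zero-free function cannot imitate a power $z^\nu$ on a fixed fraction of a circle. The proof uses the classical sawtooth domains of Privalov.

**Lemma 11** *For each $\beta\in(0,1)$ there is $\eta\in(0,1)$ with the following property. Let $f$ be analytic in $\mathbb D$ with $0<|f|\le1$, and let $\nu,y>0$. Then the points of the circle $|z|=e^{-y}$ at which*

$$|zf'/f-\nu|\le\eta\nu\qquad\text{and}\qquad-\log|f|\le2\nu y$$

*have normalized measure less than $\beta$.*

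**Proof** Write $z=e^{i\zeta}$ with $\zeta=x+it$. Put $u=-\log|f|\ge0$ and $\psi=zf'/(\nu f)-1$. Suppose that the closed periodic set $S$ of those $x$ for which $x+iy$ satisfies both inequalities has density at least $\beta$. Let $\varepsilon=\beta/2$ and

$$\Omega=\{x+it:\ t>y+\varepsilon\operatorname{dist}(x,S)\}.$$

Harnack's inequality in the half-plane says that $|\nabla u|\le u/t$. From a point of $\Omega$, move horizontally to the nearest point of $S$ and then down to height $y$. This gives $u\le2\nu t\,e^{1/\varepsilon}$ in $\Omega$. Since $|zf'/f|=|\nabla u|$, we get $|\psi|\le M:=1+2e^{1/\varepsilon}$ there.

Let $\omega$ be the harmonic measure of $S+iy$ in the half-plane $t>y$. On $\partial\Omega\setminus(S+iy)$ we have $\omega\le\frac2\pi\arctan\varepsilon\le\varepsilon$. On $S+iy$ we have $|\psi|\le\eta$. So the subharmonic function

$$\log(|\psi|/M)+(\omega-\varepsilon)\log(M/\eta)$$

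is bounded above in $\Omega$ and has nonpositive upper limits on $\partial\Omega$. It is therefore nonpositive. As $t\to\infty$, $\psi\to-1$ and $\omega$ tends to the density of $S$. Hence $\frac\beta2\log(M/\eta)\le\log M$, which fails for small $\eta$. ∎

**Proof of Theorem 5** It suffices to prove the conclusion along a subsequence of any given subsequence.

*Step 1: reductions.* Rescale so that $\sum|c_i|\le1$. Let $O_n$ be the outer function with $|O_n|=\max(1,|f_n|)$ on $\mathbb T$ and $O_n(0)>0$. Since $\log^+|f_n|\le|f_n-g_n|^s/s$, we have $O_n(0)\to1$. Thus $\|1/O_n-1\|_2^2\le2-2/O_n(0)\to0$. Replacing $f_n$ by $f_n/O_n$, we may assume that $|f_n|\le1$ and $\|f_n-g_n\|_2\to0$.

Let $\Lambda$ be the countable group generated by the integer sequences $(N_{i,n})_n$. Pass to a subsequence along which every element has an eventually constant sign. We also require that every ratio of two elements with eventually nonzero denominator converges in $[-\infty,\infty]$. Identify sequences that eventually agree. Then $\Lambda$ is totally ordered.

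Merging equal exponents gives coefficients $c_\lambda$, $\lambda\in\Lambda$, and $c_\lambda$ is the limit of the Fourier coefficient of $f_n$ at $\lambda_n$. So $c_\lambda=0$ for $\lambda\le0$. Up to an error that tends to zero uniformly, $g_n=\sum_{\lambda>0}c_\lambda z^{\lambda_n}$ with all $\lambda_n>0$.

Let $\Gamma$ be the compact group of characters of $\Lambda$. For a subgroup $\Delta$, let $\Delta^\perp\subset\Gamma$ be its annihilator and put

$$g_\Delta(\chi)=\sum_{\lambda\in\Delta}c_\lambda\chi(\lambda).$$

We know that $g_{\{0\}}=0$, and we must show that $g_\Lambda\equiv0$.

*Step 2: limits at one scale.* Fix $\mu>0$ in $\Lambda$. Let $\Lambda_\mu$ and $\Lambda'_\mu$ consist of the $\lambda$ with $\lambda_n=O(\mu_n)$ and $\lambda_n=o(\mu_n)$, respectively. These subgroups are convex for the order. For $\lambda\in\Lambda_\mu$ put $r(\lambda)=\lim\lambda_n/\mu_n$, and define

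$$G_\chi(\zeta)=\sum_{\lambda\in\Lambda_\mu}c_\lambda\chi(\lambda)e^{ir(\lambda)\zeta},\qquad\operatorname{Im}\zeta\ge0 .$$

Then $G_\chi(0)=g_{\Lambda_\mu}(\chi)$ and $G_\chi(i\infty)=g_{\Lambda'_\mu}(\chi)$. The map $\chi\mapsto G_\chi$ is continuous in the supremum norm. Each real translate of $G_\chi$ equals $G_{\chi'}$ for some $\chi'\in\chi(\Lambda'_\mu)^\perp$.

For uniform $\theta$, the family $(e^{i\lambda_n\theta})_\lambda$ converges in law to a Haar distributed $\chi$, because all its moments converge. Hence the random analytic function $\zeta\mapsto f_n(e^{i\theta+i\zeta/\mu_n})$ converges in law to $G_\chi$, for locally uniform convergence in the upper half-plane. The error $f_n-g_n$ is negligible here by the submean value inequality. By Hurwitz's theorem, $G_\chi$ is zero-free in the open half-plane or identically zero. This holds for almost every $\chi$, and by continuity for every $\chi$.

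Suppose that $G_\chi\not\equiv0$. Limits of its real translates are again of the form $G_{\chi'}$ and have the same supremum norm, so they are zero-free. By compactness of $\Gamma$,

$$\inf_x|G_\chi(x+iy)|>0\qquad\text{for every }y>0. \tag{9}$$

*Step 3: there is no exponential factor.* Apply the Herglotz representation to $-\log|G_\chi|\ge0$. By (9), there is $a=a(\chi)\ge0$ such that $-\log|G_\chi(x+iy)|-ay$ is bounded in every half-plane $y\ge y_0>0$. The gradient of this harmonic function is $O(1/y)$, so $G_\chi'/G_\chi\to ia$ as $y\to\infty$. Parseval's identity on horizontal lines shows that $a$ is the smallest exponent of $G_\chi$. Thus $a(\chi)$ takes only countably many values.

Suppose that some value $a>0$ is taken with probability greater than some $\beta>0$. Take $\eta$ from Lemma 11. For a large fixed $Y$, the open conditions

$$\Big|\frac{G_\chi'(iY)}{iG_\chi(iY)}-a\Big|<\eta a,\qquad|G_\chi(iY)|>e^{-2aY}$$

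hold with probability greater than $\beta$. By Step 2, for large $n$ the function $f_n$ violates Lemma 11 with $\nu=a\mu_n$ and $y=Y/\mu_n$.

So $a(\chi)=0$ for almost every $\chi$ with $G_\chi\not\equiv0$. The minimum principle for bounded harmonic functions gives

$$|G_\chi(i\infty)|\ge\inf_x|G_\chi(x+iy)|\qquad(y>0).$$

By continuity this holds for every $\chi$, and also for $y=0$. Together with (9) it gives two conclusions:

(a) If $g_{\Lambda_\mu}(\chi)\ne0$, then $g_{\Lambda'_\mu}(\chi)\ne0$.

(b) $|g_{\Lambda'_\mu}(\chi)|$ is at least the minimum of $|g_{\Lambda_\mu}|$ on $\chi(\Lambda'_\mu)^\perp$.

*Step 4: crossing infinitely many scales.* For convex subgroups $\Delta_1\subset\Delta_2$ we claim that

$$|g_{\Delta_1}(\chi)|\ge\min_{\chi\Delta_1^\perp}|g_{\Delta_2}|. \tag{10}$$

Put $m(\Delta)=\min_{\chi\Delta_1^\perp}|g_\Delta|$. The set $\Delta_2\setminus\Delta_1$ is a disjoint union of layers $\Lambda_\mu\setminus\Lambda'_\mu$. By (b), each layer satisfies $m(\Lambda'_\mu)\ge m(\Lambda_\mu)$. Choose finitely many layers that carry all but $\varepsilon$ of $\sum_{\Delta_2\setminus\Delta_1}|c_\lambda|$, and descend from $\Delta_2$ to $\Delta_1$. Across these layers $m$ does not decrease. Between them it loses at most $\varepsilon$ in total. Since $m(\Delta_1)=|g_{\Delta_1}(\chi)|$, (10) follows.

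*Step 5: induction on the rank.* Suppose that $g_\Lambda(\chi_0)\ne0$. By continuity, there is a finitely generated subgroup $L$ such that $g_\Lambda$ has no zero on $\chi_0L^\perp$. Consider all pairs $L\subset\Delta$, with $L$ finitely generated and $\Delta$ convex, such that $g_\Delta$ has no zero on $\chi_0L^\perp$. Choose one in which $L$ has minimal rank.

If $L\ne\{0\}$, let $\mu$ be the largest absolute value of a generator. Then $L\subset\Lambda_\mu\subset\Delta$. Since $\Lambda_\mu^\perp\subset L^\perp$, (10) shows that $g_{\Lambda_\mu}$ has no zero on $\chi_0L^\perp$. By (a), neither has $g_{\Lambda'_\mu}$. This function is invariant under $(\Lambda'_\mu)^\perp$, so it has no zero on

$$\chi_0L^\perp(\Lambda'_\mu)^\perp=\chi_0(L\cap\Lambda'_\mu)^\perp .$$

But $L\cap\Lambda'_\mu$ contains no nonzero multiple of $\mu$, and so has smaller rank than $L$.

Hence $L=\{0\}$, and $g_\Delta$ has no zero on $\Gamma$. Now (10) with $\Delta_1=\{0\}$ gives $g_{\{0\}}\ne0$, a contradiction. ∎

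### 6.6 Proof of Theorem 6

**Proof** We use two facts. First, suppose that the Fourier coefficients of $W_n-A$ tend to zero uniformly, for a constant matrix $A$, and that those of $W_nW_n^*$ converge to those of a constant $\Sigma$. By Lemma 8, $W_n(B)\xi$ then converges to an i.i.d. sequence with the law of $A\xi_0+N(0,\Sigma-AA^\top)$.

Second, let

$$u_\tau(z)=\exp\Big(-\tau\,\frac{1+z}{1-z}\Big),\qquad u_\tau(e^{i\theta})=e^{-i\tau\cot(\theta/2)}.$$

For $h\in L^1(\mathbb T)$ and an integer $k\ne0$, the Fourier coefficients of $hu_\tau^k$ tend to zero uniformly as $\tau\to\infty$. This follows from van der Corput's second derivative estimate, after approximating $h$ by step functions that vanish near $z=\pm1$.

Moving part of $V$ into $U$ keeps $U$ admissible. We may therefore assume that $\sum\gamma_k=1$, or that all $\gamma_k$ equal $1-2/e$. We must approximate $\check\Psi(B)Z$ by forward processes.

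*Case $\sum\gamma_k=1$.* Put $D=\operatorname{diag}(\sqrt{1-\gamma_k})$, which is invertible. Then $Z\sim M(D\xi+N(0,I-D^2))$ for an invertible $M$ and a standard $\xi$. Let $v=(\sqrt{\gamma_k}\,u_\tau^k)_{k\le K}$ and $W=D^{-1}(I-vv^*)$. The diagonal of $W$ is $D$. The diagonal of $WW^*=D^{-1}(I-vv^*)D^{-1}$ is $I$. All other entries of both matrices are multiples of nonzero powers of $u_\tau$. By the two facts, $MW(B)\xi$ converges to $Z$ as $\tau\to\infty$. Lemma 10 applies to $\check\Psi MW$.

*Case $\gamma_k=1-2/e$.* Now $\operatorname{cov}V=(e/2-1)\operatorname{cov}U$. Let

$$E(\zeta)=\frac{1+\zeta}2\exp\frac{\zeta}{1+\zeta}=\sum_{k\ge0}e_k\zeta^k .$$

Up to normalization, this is the function that Hummel et al. (1977) conjectured to be extremal for the coefficients of zero-free functions in $H^2$. It is zero-free in $\mathbb D$ and continuous on $\overline{\mathbb D}$, and $e_1=1$. On $\mathbb T$ we have $|E|^2=e|1+\zeta|^2/4$, so $\|E\|_2^2=e/2$.

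Fix $\varepsilon\in(0,1)$ and the arc $\mathcal J=\{e^{i\theta}:|\theta|\le\pi-\varepsilon\}$. For a fine partition $0=r_0<\dots<r_l=1$, write

$$\check\Psi(z)=\prod_{j=1}^l\Psi(r_{j-1}/z)^{-1}\Psi(r_j/z).$$

Each factor is close to $I$ and has an analytic logarithm near $\mathbb T$. By Runge's theorem we can approximate these logarithms on $\mathcal J$ by real polynomials. Exponentiating gives an entire, everywhere invertible filter $R$ with $\|R-\check\Psi\|\le\varepsilon$ on $\mathcal J$.

Let $O$ be the outer function with $O(0)>0$ whose modulus is $1$ on $\mathcal J$ and $1/\max(1,\max_{\mathbb T}\|R\|)$ elsewhere. Put $s=Ou_\tau$. Let $b_N$ be $z^N$ times the Fejér mean of $\bar s$ of degree $N-1$. It is a polynomial that maps $\mathbb D$ into $\mathbb D$. The filter

$$F=s\,E(b_N)\,R$$

is thus bounded, analytic and invertible in $\mathbb D$. Dilating $F$ and truncating the Taylor series of its inverse shows that $F(B)U$ is a limit of forward VAR processes.

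On $\mathbb T$, put $u=s/|s|$ and

$$w=z^{-N}u\,E(z^N\bar u).$$

Since $|b_N-z^N\bar s|\to0$ almost everywhere and $s=u$ on $\mathcal J$, we have

$$\limsup_{N\to\infty}\|z^{-N}F-w\check\Psi\|_2\le C\sqrt\varepsilon,$$

with $C$ depending only on $\Psi$.

By the Riemann–Lebesgue lemma, the pair $(z,z^N\bar u)$ becomes uniformly distributed on $\mathbb T^2$ as $N\to\infty$. Hence $|w|^2\to e/2$ weakly. For every $m$, the largest Fourier coefficient of $w-1$ is asymptotically at most

$$\sum_{k\le m,\ k\ne1}|e_k|\,\sup_j\big|\widehat{u^{1-k}}(j)\big|+\Big(\sum_{k>m}e_k^2\Big)^{1/2}.$$

By the second fact, this tends to zero as $\tau\to\infty$ and then $m\to\infty$. So $w(B)U$ converges to $Z$ along suitable $\tau,N\to\infty$, by the first fact. Finally let $\varepsilon\to0$. ∎

### 6.7 Proof of Theorem 7

**Proof** (i) The set of $\gamma$ for which $P_\gamma$ is not separated is closed. By the smoothing in the proof of Proposition 1(ii), it contains $[\gamma,1]$ whenever it contains $\gamma$. By Theorem 6 it contains $\min(1/K,1-2/e)$. So it is an interval $[\gamma_c,1]$. Apply Proposition 1 and Theorem 3.

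(ii) Scale $U$ to have covariance $I$. Then $|U|^2=K$, so $U$ is standard. Let $K\ge2$, and suppose that $P_\gamma$ is not separated, where $K\gamma/(1-\gamma)\le\rho_1<1$. It suffices to bound $K$ in terms of $\rho_1$. We use the setting of Section 6.3, in which $Z_0\sim\sum_iC_i\xi_i+G_0$.

*Step 1: there is only one nonzero coefficient.* In suitable linear coordinates, the complex zero set of $\varphi_Z$ is $\mathcal Z=\{1+\sum_ke^{iu_k}=0\}$, and $\varphi_Z$ vanishes there to first order. The manifold $\mathcal Z$ covers the connected set $\{w\in(\mathbb C^*)^K:1+\sum w_k=0\}$. For each $k$, this set contains a loop along which $w_k$ winds once around zero and no other coordinate winds. So $\mathcal Z$ is connected.

The characteristic function of each $C_i\xi$ is an entire factor of $\varphi_Z$ of finite order. Its zero set is therefore empty or equal to $\mathcal Z$, and the latter happens for at most one $i$. The zero-free factors are Gaussian and $Z$ is not, so it happens for exactly one matrix $C=C_i$.

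Every nonzero projection of $U$ is bounded and nonconstant. Hence $\mathcal Z$ meets $\mathbb Cu$ for every real $u\ne0$. It follows that $C$ is invertible and that $\xi$ has no nonzero Gaussian projection. All other $C_i$ thus vanish.

Since $\limsup_{t\to\infty}|\varphi_U(tu)|=1$, comparing characteristic functions gives $\operatorname{cov}G_0\le\gamma I$. So $CC^\top\ge(1-\gamma)I$. Let $N=N_n$ be the index of $C$ in (6), and put $D=z^{-N}C^{-1}W_n-I$. Then

$$\limsup_n\|D\|_2^2\le K\gamma/(1-\gamma)\le\rho_1 .$$

The filter $W_n=\Phi(1/z)F_n$ has no exponent below $-p$, where $p=\deg\Phi$. If $N$ were bounded, then $\det F=cz^m/\det\Phi(1/z)$ would have a pole in $\mathbb D$. So $N\to\infty$.

*Step 2: the determinant imitates a power.* Below, the constants $Y$, $\beta$, $\rho_2$ and all implied constants depend only on $\rho_1$. Choose $Y>0$ and $\rho_2<1$ with $e^{2Y}\rho_1<\rho_2^2$, and consider the circle $|z|=e^{-Y/N}$. By Parseval's identity, the mean of $\|D\|^2$ there is at most $e^{2Y}\rho_1+o(1)$, and the mean of $\|zD'/N\|^2$ is $O(1)$. By Markov's inequality, for large $n$ there is a subset of measure at least $2\beta>0$ on which $\|D\|\le\rho_2$ and $\|zD'/N\|=O(1)$. On this subset, the Cauchy–Schwarz inequality for singular values gives

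$$\log|\det(I+D)|=O(\sqrt K),\qquad\operatorname{tr}\big((I+D)^{-1}zD'\big)=O(N\sqrt K).$$

The function

$$f=\frac{\det F_n\,\det\Phi}{\det C}=z^{NK}\det(I+D)\,\frac{\det\Phi(z)}{\det\Phi(1/z)}$$

is analytic and zero-free in $\mathbb D$. The last ratio does not depend on $n$, and it is analytic near $\mathbb T$ and unimodular on $\mathbb T$. So $\log^+|f|\le\sqrt K\,\|D\|$ on $\mathbb T$.

Let $O_n$ be the outer function with $\log|O_n|=\log^+|f|$ on $\mathbb T$. The nonnegative harmonic function $\log|O_n|$ has mean at most $\sqrt K$ for large $n$. Outside a set of measure $\beta$ of our circle, it is thus at most $\sqrt K/\beta$. There, Harnack's inequality gives $|zO_n'/O_n|\le N\sqrt K/(\beta Y)$.

Put $h=(f/O_n)^{1/K}$, so that $0<|h|\le1$. On a subset of the circle of measure at least $\beta$, as $n\to\infty$,

$$\frac{zh'}{Nh}=1+O(K^{-1/2})+o(1),\qquad-\log|h|=Y+O(K^{-1/2})+o(1).$$

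If $K$ is large in terms of $\rho_1$, this contradicts Lemma 11 with $\nu=N$ and $y=Y/N$. ∎

## 7. Discussion and future work

When the order is unknown, an identifiable arrow of time need not be testable. Under the assumptions of Theorem 3(ii), and for noise with a density, the only obstruction is deficiency. A Gaussian component is a second obstruction, and the share that can be tolerated is at most $1/K$. For the autoregressions of Theorem 2, a bound on predictability removes both.

Several questions remain. Algorithm 1 shows what is achievable, but it is not a practical procedure. The backward processes behind our negative results have orders that grow with the sample size, at a rate we have not estimated. Theorem 3(ii) does not cover smooth laws such as Student's, or exponential tails when $K\ge2$. Finally, we do not know whether $1-2/e$ is the best universal bound for $K=1$.
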